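# Inf-convolution of risk measures and the form of optimal risk transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex risk measures on bounded positions whose inf-convolution is finite. For any cone of contracts with the Riesz decomposition property, we compute exactly the worst-case cost of using only these contracts. It vanishes if and only if the penalty functions have a common minimizer on each set of an explicit family. This gives necessary and sufficient conditions for every exposure to admit an optimal quota share, an optimal comonotone contract or, under the Fatou property, an optimal indemnity contract. For two agents, quota shares suffice exactly when each sublevel set of one penalty has a convex union with each sublevel set of the other. If one agent satisfies a tail condition, as an entropic agent on an atomless space does, this means that the penalties never rank two measures in opposite ways. On a standard atomless space, we also obtain optimal allocations for a class of convex risk measures that strictly contains the law-invariant ones.

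**Key words:** inf-convolution, convex risk measure, optimal design, quota share, comonotonicity

**JEL Classification:** C61, D81, G22

**Mathematics Subject Classification (2020):** 91G70, 91B05, 46N10

## 1 Introduction

Risks that cannot be hedged on a market are mostly transferred through a few standard contracts. The buyer may take a fraction of the exposure (a *quota share*). She may make a payment that increases with the loss, but no faster than the loss (a *comonotone contract*). Or she may make any payment between zero and the loss (an *indemnity contract*). This paper determines the convex risk measures for which nothing is lost by using such contracts.

Barrieu and El Karoui (2005), cited below as [BE], reduced the design of an optimal transfer to an inf-convolution. By their Theorem 3.6, a finite inf-convolution is a convex risk measure. Its penalty is the sum of the individual penalties, and its acceptance set is a closure of the sum of the acceptance sets. The theorem leaves open whether the infimum is attained, and by which contract. They answer both questions for dilated risk measures, whose penalties are proportional: a fixed quota is then optimal ([BE], Theorems 3.9 and 4.2).

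Jouini, Schachermayer and Touzi (2008) gave a second answer: law-invariant convex risk measures admit comonotone optimal allocations. Acciaio (2007) and Filipović and Svindland (2008) extended this result. Acciaio and Svindland (2009), Embrechts *et al.* (2020) and Liebrich (2024) proved existence theorems with several reference probabilities. Blier-Wong and Lauzier (2026) studied constraints that preserve comonotonicity. These results give sufficient conditions. Without some condition, even the Fatou property can be lost in an inf-convolution (Delbaen (2006)).

We obtain necessary and sufficient conditions. As in [BE], positions are bounded and the inf-convolution is assumed finite. Our main result, Theorem 3.2, extends the penalty formula of [BE] to cones of contracts with the Riesz decomposition property. It evaluates the worst-case cost of the restriction and shows that whether this cost vanishes depends only on how each penalty *orders* the measures. It has three groups of consequences.

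- **Quota shares.** Theorem 3.5 characterizes the risk measures for which every exposure has an optimal quota share. For two agents, one of whom satisfies a tail condition, Theorem 3.7 shows that the penalties must be ordered alike. They need not be proportional.
- **Comonotone contracts.** Corollary 3.4 characterizes the risk measures for which the conclusion of Jouini, Schachermayer and Touzi holds. On a standard atomless space, law invariance is necessary for the counterparty of an entropic agent (Theorem 5.2).
- **Indemnity contracts.** Under the Fatou property, Corollary 3.3 gives the corresponding characterization. Its condition removes the closure from Theorem 3.6 of [BE] and preserves the Fatou property. On a standard atomless space it yields an existence theorem beyond law invariance (Theorem 5.1).

Several ingredients have precedents. Dual formulas for constrained transfers, of the kind in Theorem 3.2 *i*), appear in Filipović and Kupper (2008) and, with lattice infima of measures, in Burgert and Rüschendorf (2006). For constant exposures, a common minimizer of the penalties is the shared-belief condition of Rigotti, Shannon and Strzalecki (2008). Strzalecki and Werner (2011) relate measurability and comonotonicity of efficient allocations to conditional beliefs. Linear sharing under expected utility goes back to Wilson (1968). Wang, Wang and Zitikis (2022) characterize risk measures for which *all* contracts of a given form are efficient, whereas we ask for *one* efficient contract at each exposure. To our knowledge, the cost formula and the characterizations above are new.

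Section 2 treats an entropic example. Section 3 contains the general results, and Section 4 applies them to the design problem with financial markets. Section 5 studies particular classes of risk measures, and Section 6 concludes.

## 2 An entropic model

### 2.1 Framework

On a probability space $(\Omega,\mathcal F,\mathbb P)$, agent A holds a bounded exposure $X$. She sells a bounded structure $F$ to agent B at B's indifference price, so her problem is to minimize $\rho_A(X-F)+\rho_B(F)$.

Let $H(Q)$ be the relative entropy of $Q$ with respect to $\mathbb P$. The entropic risk measure with risk tolerance $\gamma>0$ is
$$e_\gamma(\Psi)=\gamma\ln\mathbb E_{\mathbb P}\big(e^{-\Psi/\gamma}\big)=\max_Q\{\mathbb E_Q(-\Psi)-\gamma H(Q)\}. \tag{1}$$
The maximum is attained at the density proportional to $e^{-\Psi/\gamma}$. We take $\rho_A=e_\gamma$. The buyer uses the coherent entropic risk measure of Föllmer and Knispel (2011):
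$$\rho_B(\Psi)=\sup\{\mathbb E_Q(-\Psi):H(Q)\le r\},\qquad r>0.$$

### 2.2 Optimal structure

Let $Q_\lambda$ have density proportional to $e^{-X/\lambda}$. The function $\lambda\mapsto H(Q_\lambda)$ is continuous and tends to $0$ at infinity. We may therefore set $\lambda^*=\min\{\lambda\ge\gamma:H(Q_\lambda)\le r\}$.

**Proposition 2.1** *The structure $F^*=(1-\gamma/\lambda^*)X$ is optimal.*

**Proof:** Write $Q=Q_{\lambda^*}$. For every $F$,
$$e_\gamma(X-F)+\rho_B(F)\ge\mathbb E_Q(-X)-\gamma H(Q).$$
The measure $Q$ attains the maximum in (1) for $\Psi=X-F^*$. It remains to check that $\rho_B(F^*)=\mathbb E_Q(-F^*)$. This is trivial if $\lambda^*=\gamma$. Otherwise $H(Q)=r$, and $H(Q')\le r$ implies $\mathbb E_{Q'}(-X)\le e_{\lambda^*}(X)+\lambda^*r=\mathbb E_Q(-X)$. □

The two penalties are not proportional, yet a quota share is always optimal, with a quota depending on $X$. The next section identifies the reason: both penalties are nondecreasing functions of $H$.

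## 3 Risk measures and their inf-convolution

### 3.1 Convex risk measures

The space $\mathcal X$ is either that of bounded measurable functions on $(\Omega,\mathcal F)$, or $L^\infty(\mathbb P)$. Let $\mathcal M$ be the set of finitely additive probabilities, vanishing on null sets in the second case. It is convex and weak* compact.

A *convex risk measure* is a convex, nonincreasing map $\rho_i:\mathcal X\to\mathbb R$ such that $\rho_i(\Psi+m)=\rho_i(\Psi)-m$ for $m\in\mathbb R$. Its acceptance set is $\mathcal A_{\rho_i}=\{\rho_i\le0\}$. We use the following facts from Chapter 4 of Föllmer and Schied (2016). The map $\rho_i$ is 1-Lipschitz, and
$$\rho_i(\Psi)=\max_{Q\in\mathcal M}\{\mathbb E_Q(-\Psi)-\alpha_i(Q)\},\qquad \alpha_i(Q)=\sup_{\Psi\in\mathcal X}\{\mathbb E_Q(-\Psi)-\rho_i(\Psi)\}. \tag{2}$$
The *penalty* $\alpha_i$ is convex, lower semicontinuous and at least $-\rho_i(0)$. Its *sublevel sets* $\{\alpha_i\le a\}$, $a\in\mathbb R$, are compact and convex. Their union is denoted by $\operatorname{dom}\alpha_i$. Conversely, every proper convex lower semicontinuous function on $\mathcal M$ is the penalty of a convex risk measure.

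On $L^\infty(\mathbb P)$, the *Fatou property* is lower semicontinuity along bounded, almost surely convergent sequences. It is equivalent to weak* lower semicontinuity. It is also equivalent to the first formula in (2) holding as a supremum over $\sigma$-additive measures.

We fix convex risk measures $\rho_1,\dots,\rho_n$. An *allocation* of $X$ is a tuple $(X_i)\in\mathcal X^n$ with sum $X$. Set
$$\rho(X)=\inf\Big\{\sum_i\rho_i(X_i):\sum_iX_i=X\Big\},\qquad \alpha=\sum_i\alpha_i .$$
An allocation is *optimal* if it attains this infimum. When $n=2$, the agents are labelled A and B, and the allocation is written $(X-F,F)$.

**Assumption:** Throughout, $\rho(0)>-\infty$. Then $\rho$ is a convex risk measure ([BE], Theorem 3.6).

We also use the lopsided minimax theorem (Aubin and Ekeland (1984), Section 6.2) in the following form. Let $D$ be a compact convex subset of a locally convex space, and let $\beta:D\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. If $\mathcal G$ is a nonempty convex set of continuous affine functions on $D$, then
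$$\inf_{g\in\mathcal G}\max_D\,(g-\beta)=\max_D\Big(\inf_{g\in\mathcal G}g-\beta\Big)\quad\text{in }[-\infty,\infty). \tag{3}$$

### 3.2 Inf-convolution over a cone of contracts

#### 3.2.1 Definitions and examples

**Definition 3.1** *A convex cone $\mathcal K\subset\mathcal X$ containing $0$ is* decomposable *if it has the following Riesz decomposition property. Whenever $\Psi+\Phi=\sum_{i=1}^nX_i$ with all terms in $\mathcal K$, there are $\Psi_i,\Phi_i\in\mathcal K$ such that*
$$X_i=\Psi_i+\Phi_i,\qquad\sum_i\Psi_i=\Psi,\qquad\sum_i\Phi_i=\Phi.$$

For $X\in\mathcal K$ and $\mathbf Q=(Q_1,\dots,Q_n)\in\mathcal M^n$, define
$$\rho^{\mathcal K}(X)=\inf\sum_i\rho_i(X_i),\qquad p_{\mathbf Q}(X)=\inf\sum_i\mathbb E_{Q_i}(-X_i).$$
Both infima run over the allocations of $X$ with components in $\mathcal K$. The *test set* of $\mathbf Q$ is
$$C(\mathbf Q)=\{Q\in\mathcal M:\ \mathbb E_Q(-\Psi)\ge p_{\mathbf Q}(\Psi)\text{ for all }\Psi\in\mathcal K\}.$$
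It is compact and convex. It contains each $Q_i$, since all of $\Psi$ may be allocated to agent $i$.

Let $\mathcal D$ be the set of $\mathbf Q\in\prod_i\operatorname{dom}\alpha_i$ whose components agree on $\mathcal K\cap(-\mathcal K)$. The allocations of $0$ in $\mathcal K$ are exactly those in this subspace. Hence $p_{\mathbf Q}(0)=0$ if the components agree there, and $p_{\mathbf Q}\equiv-\infty$ otherwise.

We need three kinds of cones.

**(K1)** A vector subspace is decomposable: take $\Psi_1=\Psi$, $\Psi_i=0$ for $i>1$, and $\Phi_i=X_i-\Psi_i$. For $\mathbf Q\in\mathcal D$, the test set consists of the measures that agree with $Q_1$ on $\mathcal K$.

**(K2)** The cone $\{\Psi\le0\}$ is decomposable: take $\Psi_i=uX_i$ and $\Phi_i=(1-u)X_i$, where $u=\Psi/(\Psi+\Phi)$ and $0/0=0$. If the $Q_i$ have densities $Z_i$, then $p_{\mathbf Q}(\Psi)=\mathbb E_{\mathbb P}(-\Psi\min_iZ_i)$. The test set is then $\{Q:Q\ge\bigwedge_iQ_i\}$, where $\bigwedge_iQ_i$ has density $\min_iZ_i$.

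**(K3)** Let $1,\Psi^1,\dots,\Psi^m$ be linearly independent, with $m\ge0$. The cone $\mathbb R+\sum_k\mathbb R_+\Psi^k$ is decomposable, by the two previous constructions applied to each coordinate. Here $\mathcal D=\prod_i\operatorname{dom}\alpha_i$ and
$$C(\mathbf Q)=\big\{Q:\ \mathbb E_Q(-\Psi^k)\ge\min_i\mathbb E_{Q_i}(-\Psi^k),\ k=1,\dots,m\big\}.$$

#### 3.2.2 Main result

**Theorem 3.2** *Let $\mathcal K$ be a decomposable cone.*

*i) For every $X\in\mathcal K$,*
$$\rho^{\mathcal K}(X)=\max_{\mathbf Q\in\mathcal D}\Big\{p_{\mathbf Q}(X)-\sum_i\alpha_i(Q_i)\Big\}. \tag{4}$$

*ii) The worst-case cost of the restriction to $\mathcal K$, finite or not, is*
$$\sup_{X\in\mathcal K}\big\{\rho^{\mathcal K}(X)-\rho(X)\big\}=\sup_{\mathbf Q\in\mathcal D}\Big\{\min_{C(\mathbf Q)}\alpha-\sum_i\alpha_i(Q_i)\Big\}. \tag{5}$$

*iii) The following are equivalent:*

- *(a) $\rho^{\mathcal K}=\rho$ on $\mathcal K$.*
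- *(b) For every $\mathbf Q\in\mathcal D$, the penalties $\alpha_1,\dots,\alpha_n$ have a common minimizer on $C(\mathbf Q)$.*
- *(c) For every $\mathbf Q\in\mathcal D$, some $Q\in C(\mathbf Q)$ satisfies $\alpha_i(Q)\le\alpha_i(Q_i)$ for all $i$.*

For $\mathcal K=\mathcal X$, the components of $\mathbf Q\in\mathcal D$ coincide, and (4) is the penalty formula of [BE]:
$$\rho(X)=\max_{Q\in\mathcal M}\{\mathbb E_Q(-X)-\alpha(Q)\}. \tag{6}$$

**Proof:** *i*) Apply (3) with $D=\mathcal M^n$ and $\beta(\mathbf Q)=\sum_i\alpha_i(Q_i)$. For $\mathcal G$ take the functions $\mathbf Q\mapsto\sum_i\mathbb E_{Q_i}(-X_i)$, where $(X_i)$ is an allocation of $X$ in $\mathcal K$. This gives (4) with a maximum over $\mathcal M^n$. Since $\rho^{\mathcal K}(X)\ge\rho(X)>-\infty$, every maximizer belongs to $\mathcal D$.

*ii*) Fix $X\in\mathcal K$ and a maximizer $\mathbf Q$ in (4). By (6) and the definition of the test set,
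$$\rho(X)\ge p_{\mathbf Q}(X)-\min_{C(\mathbf Q)}\alpha .$$
Subtracting this from (4) proves "$\le$" in (5).

For the converse, fix $\mathbf Q\in\mathcal D$. Adding two allocations shows that $p_{\mathbf Q}$ is subadditive. Splitting an allocation as in Definition 3.1 shows that it is superadditive. So $p_{\mathbf Q}$ is additive and positively homogeneous, and it is affine on the convex cone $\mathcal K_0=\{p_{\mathbf Q}>-\infty\}$, which contains $0$.

We may therefore apply (3) to the functions $Q\mapsto\mathbb E_Q(-X)-p_{\mathbf Q}(X)$, $X\in\mathcal K_0$, with $\beta=\alpha$. Their infimum is $0$ on $C(\mathbf Q)$ and $-\infty$ elsewhere. Hence
$$\sup_{X\in\mathcal K_0}\{p_{\mathbf Q}(X)-\rho(X)\}=\min_{C(\mathbf Q)}\alpha .$$
Since $\rho^{\mathcal K}\ge p_{\mathbf Q}-\sum_i\alpha_i(Q_i)$ by (4), this proves "$\ge$".

*iii*) Condition (b) implies (c) because $Q_i\in C(\mathbf Q)$, and (c) implies (a) by (5).

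Assume (a), fix $\mathbf Q\in\mathcal D$, and let $Q_i'$ minimize $\alpha_i$ on $C(\mathbf Q)$. For any allocation $(X_i)$ of $X$ in $\mathcal K$, additivity gives
$$\sum_i\mathbb E_{Q_i'}(-X_i)\ge\sum_ip_{\mathbf Q}(X_i)=p_{\mathbf Q}(X).$$
Thus $p_{\mathbf Q'}\ge p_{\mathbf Q}$, so $\mathbf Q'\in\mathcal D$ and $C(\mathbf Q')\subset C(\mathbf Q)$. By (5), applied to $\mathbf Q'$, some $Q\in C(\mathbf Q)$ satisfies
$$\sum_i\alpha_i(Q)\le\sum_i\alpha_i(Q_i')=\sum_i\min_{C(\mathbf Q)}\alpha_i<\infty.$$
This $Q$ minimizes every $\alpha_i$ on $C(\mathbf Q)$. □

**Remark:** Condition (c) never compares the penalties of different agents. In particular, it is unchanged when each $\rho_i$ is replaced by a dilation $\gamma_i\rho_i(\cdot/\gamma_i)$, whose penalty is $\gamma_i\alpha_i$.

### 3.3 Indemnity and comonotone contracts

**Corollary 3.3** *Let $\mathcal X=L^\infty(\mathbb P)$ and let every $\rho_i$ have the Fatou property. The following are equivalent:*

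- *(a) Every $X\le0$ has an optimal allocation with $X\le X_i\le0$ for all $i$.*
- *(b) For all $\sigma$-additive $Q_i\in\operatorname{dom}\alpha_i$, some $Q\in\mathcal M$ satisfies $Q\ge\bigwedge_iQ_i$ and $\alpha_i(Q)\le\alpha_i(Q_i)$ for all $i$.*

*In that case every $X\in\mathcal X$ has an optimal allocation, $\mathcal A_\rho=\sum_i\mathcal A_{\rho_i}$, and $\rho$ has the Fatou property.*

**Proof:** Take the cone (K2). Theorem 3.2 shows that (a) implies (b).

Assume (b) and let $X\le0$. The allocations of $X$ in $\mathcal K$ form a weak* compact convex set $D$, so $\rho^{\mathcal K}(X)$ is attained. Apply (3) on $D$, with $\beta=0$, to the functions
$$(X_i)\mapsto t+\sum_i\mathbb E_{Q_i}(X_i),\qquad Q_i\ \sigma\text{-additive},\quad t\ge\sum_i\alpha_i(Q_i).$$
This shows that (4) holds as a supremum over $\sigma$-additive $\mathbf Q$. By (b) and (6), each term of this supremum is at most $\rho(X)$. Hence (a) holds.

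Subtracting a constant reduces any exposure to a nonpositive one, so optimal allocations always exist. If $\rho(X)\le0$, cash transfers make all components of an optimal allocation acceptable. Thus $\mathcal A_\rho\subset\sum_i\mathcal A_{\rho_i}$, and the other inclusion is immediate.

Finally, let $X^k\to X$ boundedly and almost surely. We may assume that $X^k\le0$ and that $\rho(X^k)$ converges. The optimal allocations in (a) are uniformly bounded. Any weak* cluster point $(X_i)$ is an allocation of $X$, and $\rho(X)\le\sum_i\rho_i(X_i)\le\lim_k\rho(X^k)$. □

An allocation is *comonotone* if $X_i=f_i(X)$, where the $f_i:\mathbb R\to\mathbb R$ are nondecreasing and sum to the identity. No Fatou property is needed for this class.

**Corollary 3.4** *Every exposure has a comonotone optimal allocation if and only if the following holds. For every finite chain of events $E_1\supset\dots\supset E_m$ and all $Q_i\in\operatorname{dom}\alpha_i$, there is $Q\in\mathcal M$ such that*
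$$Q(E_k)\ge\min_iQ_i(E_k)\ \text{ for all }k,\qquad\alpha_i(Q)\le\alpha_i(Q_i)\ \text{ for all }i.$$

**Proof:** Discard trivial and repeated events, and take the cone (K3) with $\Psi^k=-\mathbf 1_{E_k}$. For $X\in\mathcal K$, the allocations in $\mathcal K$ are exactly the comonotone ones. Indeed, their coordinates are the increments of the $f_i$ between consecutive values of $X$, and conversely these increments determine suitable $f_i$ by linear interpolation. Up to cash transfers, these allocations form a compact set. Every simple $X$ lies in such a cone, so Theorem 3.2 gives the equivalence for simple exposures.

For general $X$, take simple $X^j\to X$ uniformly, with optimal functions $f_i^j$ normalized by $f_i^j(0)=0$. These functions are 1-Lipschitz, so a subsequence converges locally uniformly. By continuity of $\rho$ and the $\rho_i$, the limits define an optimal allocation of $X$. □

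### 3.4 Quota shares and dilatation

#### 3.4.1 The general criterion

A *quota share* of $X$ is an allocation $(\theta_iX)$ with $\theta_i\ge0$ and $\sum_i\theta_i=1$. Let $\rho^q(X)=\min_\theta\sum_i\rho_i(\theta_iX)$.

**Theorem 3.5** *The worst-case cost of using quota shares is*
$$\sup_{X\in\mathcal X}\{\rho^q(X)-\rho(X)\}=\sup_{Q_i\in\operatorname{dom}\alpha_i}\Big\{\min_{\operatorname{conv}(Q_1,\dots,Q_n)}\alpha-\sum_i\alpha_i(Q_i)\Big\}. \tag{7}$$
*The following are equivalent:*

- *(a) Every exposure has an optimal quota share.*
- *(b) The penalties have a common minimizer on every closed convex subset of $\mathcal M$ that meets each of their domains.*

*For two agents, they are also equivalent to each of:*

- *(c) The penalties have a common minimizer on every segment that meets both domains.*
- *(d) The set $\{\alpha_A\le a\}\cup\{\alpha_B\le b\}$ is convex for all $a,b\in\mathbb R$.*

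**Proof:** For $\Psi\in\mathcal X$, the cone $\mathcal K=\mathbb R+\mathbb R_+\Psi$ is of type (K3), and $\rho^{\mathcal K}=\rho^q$ on it. These cones cover $\mathcal X$. Their test sets are
$$C_\Psi(\mathbf Q)=\{Q:\mathbb E_Q(-\Psi)\ge\min_i\mathbb E_{Q_i}(-\Psi)\}.$$
Write $S=\operatorname{conv}(Q_1,\dots,Q_n)$. By (5), formula (7) follows from
$$\sup_\Psi\min_{C_\Psi(\mathbf Q)}\alpha=\min_S\alpha .$$
Here "$\le$" holds because $S\subset C_\Psi(\mathbf Q)$. If $a<\min_S\alpha$, the compact convex sets $\{\alpha\le a\}$ and $S$ are disjoint. Strict separation gives $\Psi$ such that $C_\Psi(\mathbf Q)$ misses $\{\alpha\le a\}$, which proves "$\ge$".

By (7), (b) implies (a). Conversely, assume (a), let $C$ be as in (b), and let $Q_i$ minimize $\alpha_i$ on $C$. By (7), some $Q\in C$ has $\alpha(Q)\le\sum_i\min_C\alpha_i$. It is a common minimizer.

Now let $n=2$. Clearly (b) implies (c). Assume (c), and take $Q_A$ and $Q_B$ in the two sublevel sets of (d). A common minimizer on $[Q_A,Q_B]$ lies in both sets, so their union contains the segment. This gives (d).

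Finally, assume (d) and let $Q_i\in\operatorname{dom}\alpha_i$. The two closed sets $\{\alpha_i\le\alpha_i(Q_i)\}$ cover $[Q_A,Q_B]$, and both meet it. By connectedness they have a common point on it. Then (7) gives (a). □

**Remark:** For coherent risk measures, $\rho^q=\min(\rho_A,\rho_B)$. The equivalence of (a) and (d) then reduces to a classical fact about support functions of convex bodies with convex union (see Schneider (2014)).

#### 3.4.2 Co-ordered penalties

**Definition 3.6** *i) The penalties $\alpha_A$ and $\alpha_B$ are* co-ordered *if there are no $Q,Q'\in\mathcal M$ with $\alpha_A(Q)<\alpha_A(Q')$ and $\alpha_B(Q)>\alpha_B(Q')$.*

*ii) The risk measure $\rho_A$ satisfies the* tail condition *if there are events $E_k$ and a constant $c>0$ such that*
$$\lim_{k\to\infty}\rho_A(-t\mathbf 1_{E_k})=\rho_A(0)\ \text{ for all }t>0,\qquad\lim_{t\to\infty}\frac{\rho_A(-t\mathbf 1_{E_k})}{t}>c\ \text{ for all }k. \tag{8}$$

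Under (8), a fixed loss on $E_k$ becomes negligible as $k$ grows, while a very large loss on any one $E_k$ is charged a fixed fraction of its size. The entropic risk measure satisfies (8) whenever $0<\mathbb P(E_k)\to0$.

**Theorem 3.7** *Let $n=2$. If the penalties are co-ordered, every exposure has an optimal quota share. If $\rho_A$ satisfies the tail condition, the converse holds.*

Neither agent is assumed to be law invariant or differentiable. The proof rests on a planar argument.

**Lemma 3.8** *Assume condition (c) of Theorem 3.5, and let $L$ be a sublevel set of $\alpha_B$. Let $Q,R\in\operatorname{dom}\alpha_A$ with $Q\notin L$, and let $Q'\in L$. If $W$ is the first point of $L$ on the broken line from $Q$ through $R$ to $Q'$, then $\alpha_A(W)\le\alpha_A(Q)$.*

**Proof:** For $U\in L$ and $S\in\operatorname{dom}\alpha_A$, a common minimizer on $[U,S]$ must lie in $L$. Therefore
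$$[U,S]\cap L=\{U\}\quad\Longrightarrow\quad\alpha_A(U)\le\alpha_A(S). \tag{9}$$
This settles the case $W\in[Q,R]$.

Otherwise $[Q,R]$ and $[R,W)$ miss $L$, and (9) gives $\alpha_A(W)\le\alpha_A(R)<\infty$. Let $G$ be the first point of $L$ on the segment from $Q$ to $W$. By (9), $\alpha_A(G)\le\alpha_A(Q)$. We are done if $G=W$, which is always the case when $Q,R,W$ are collinear.

So assume that $T=\operatorname{conv}(Q,R,W)$ is a nondegenerate triangle and $G\ne W$. Then $L$ meets the boundary of $T$ exactly in $[G,W]$. The function $\alpha_A$ is finite, convex and lower semicontinuous on $T$. It is therefore continuous on $T$ and locally Lipschitz in its interior (Rockafellar (1970), Theorems 10.2 and 10.4).

*Case 1: $L\cap T=[G,W]$.* By (9), $\alpha_A(W)\le\alpha_A(S)$ for every interior point $S$ of $T$. Letting $S\to Q$ gives the claim.

*Case 2: $L\cap T$ has a point outside $[G,W]$.* Then $L\cap T$ is a planar convex body. Its boundary consists of $[G,W]$ and a rectifiable arc from $G$ to $W$, which is interior to $T$ except at its ends. Parametrize this arc by arc length as $w(s)$. On the open parameter interval, $\alpha_A\circ w$ is locally Lipschitz.

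Fix $s$ where both $w$ and $\alpha_A\circ w$ are differentiable. Put $U=w(s)$ and $v=w'(s)$. Choose a nonconstant affine function $\ell$ on the plane of $T$ with $\ell(U)=0$ and $\ell\le0$ on $L\cap T$. Since $\ell\circ w$ is maximal at $s$, we have $\ell(U+uv)=0$ for all real $u$.

By (9), $\alpha_A(S)\ge\alpha_A(U)$ whenever $S\in T$ and $\ell(S)>0$. By continuity, $\alpha_A(U+uv)\ge\alpha_A(U)$ for small $u$ of either sign. The local Lipschitz property then gives
$$\alpha_A(w(s+u))\ge\alpha_A(w(s))-o(|u|),$$
so $(\alpha_A\circ w)'(s)=0$. This holds for almost every $s$. Thus $\alpha_A$ is constant on the arc, and $\alpha_A(W)=\alpha_A(G)\le\alpha_A(Q)$. □

**Proof of Theorem 3.7:** If the penalties are co-ordered, any sublevel set of $\alpha_A$ and any sublevel set of $\alpha_B$ are nested. Condition (d) of Theorem 3.5 follows.

Conversely, assume (8) and the conditions of Theorem 3.5. Suppose that $\alpha_A(Q)<\alpha_A(Q')$ and $\alpha_B(Q')<\alpha_B(Q)$. Put
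$$a=\alpha_A(Q),\qquad L_A=\{\alpha_A\le a\},\qquad L_B=\{\alpha_B\le\alpha_B(Q')\}.$$
These sets are closed in total variation, with $Q\notin L_B$ and $Q'\notin L_A$. So there is $\delta\in(0,1)$ such that, for all $R\in\mathcal M$ and $u\in[0,\delta]$,
$$(1-u)Q+uR\notin L_B,\qquad(1-u)Q'+uR\notin L_A. \tag{10}$$

For $S\in L_A$, formula (2) gives $tS(E_k)\le\rho_A(-t\mathbf 1_{E_k})+a$. Letting $k\to\infty$ and then $t\to\infty$ shows that $\sup_{S\in L_A}S(E_k)\to0$. Fix $k$ for which this supremum is less than $c\delta$. Formula (2) also gives
$$\rho_A(-t\mathbf 1_{E_k})\le\rho_A(0)+t\sup_{R\in\operatorname{dom}\alpha_A}R(E_k).$$
By (8), some $R\in\operatorname{dom}\alpha_A$ therefore has $R(E_k)>c$.

Consider the broken line from $Q$ through $R$ to $Q'$. A point on it with weight at least $\delta$ on $R$ gives $E_k$ a mass greater than $c\delta$, so it is not in $L_A$. Together with (10), this shows that the line misses $L_A\cap L_B$. But its first point in $L_B$ belongs to $L_A$ by Lemma 3.8, a contradiction. □

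#### 3.4.3 Fixed quotas

Dilatation corresponds to the stronger requirement that one quota serve for all exposures.

**Proposition 3.9** *Let $n=2$ and $\theta\in(0,1)$. The structure $\theta X$ is optimal for every $X$ if and only if $\rho_A-\rho_A(0)$ and $\rho_B-\rho_B(0)$ are dilations of one convex risk measure, with tolerances $1-\theta$ and $\theta$.*

**Proof:** Sufficiency is Theorem 3.9 of [BE]. For necessity, fix $X$ and consider the convex functions $\varphi_i(u)=\rho_i(uX)$. For the exposure $tX$, compare $\theta tX$ with the structures $(\theta t+s)X$. This gives $\varphi_A'((1-\theta)t)=\varphi_B'(\theta t)$ for all but countably many $t$. Integrating over $[0,1]$,
$$\frac{\rho_A((1-\theta)X)-\rho_A(0)}{1-\theta}=\frac{\rho_B(\theta X)-\rho_B(0)}{\theta}.$$
The common value defines the required risk measure. □

## 4 Optimal design problem

### 4.1 Framework

Following Section 4 of [BE], agent $i\in\{A,B\}$ may hedge in a nonempty convex set $\mathcal V_i\subset\mathcal X$. Her risk measure becomes $\rho_i^m(\Psi)=\inf_{\xi\in\mathcal V_i}\rho_i(\Psi-\xi)$. The buyer pays $\rho_B^m(0)-\rho_B^m(F)$ for $F$, and the design problem is
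$$\rho^m(X)=\inf_F\{\rho_A^m(X-F)+\rho_B^m(F)\}=\inf_{\xi\in\mathcal V_A+\mathcal V_B}\rho(X-\xi). \tag{11}$$
We assume $\rho^m(0)>-\infty$. Each $\rho_i^m$ is then a convex risk measure. By (2), its penalty is $\alpha_i(Q)+\sup_{\xi\in\mathcal V_i}\mathbb E_Q(-\xi)$.

### 4.2 The scope of Borch's theorem

**Theorem 4.1** *Suppose that $\mathcal V_A=\mathcal V_B=\mathcal H$ is a convex cone, and let*
$$\mathcal M_{\mathcal H}=\{Q\in\mathcal M:\mathbb E_Q(\xi)\ge0\text{ for all }\xi\in\mathcal H\}.$$
*Problem (11) has a solution $F^*=\theta X$, with $\theta=\theta(X)\in[0,1]$, for every $X$ if and only if $\alpha_A$ and $\alpha_B$ have a common minimizer on every segment in $\mathcal M_{\mathcal H}$ that meets both domains.*

**Proof:** The penalty of $\rho_i^m$ equals $\alpha_i$ on the closed convex set $\mathcal M_{\mathcal H}$, and $+\infty$ elsewhere. Apply Theorem 3.5 to $\rho_A^m$ and $\rho_B^m$. □

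### 4.3 Different hedging opportunities

**Theorem 4.2** *Suppose that $\rho_A$ and $\rho_B$ satisfy the conditions of Theorem 3.5. Suppose also that $\xi^*=\eta_A^*+\eta_B^*$, with $\eta_i^*\in\mathcal V_i$, attains the last infimum in (11). Put $Y=X-\xi^*$, and let $\theta\in[0,1]$ minimize $\rho_A((1-\theta)Y)+\rho_B(\theta Y)$. Then*
$$F^*=\theta X-\theta\eta_A^*+(1-\theta)\eta_B^*$$
*is optimal, and $\eta_A^*$ and $\eta_B^*$ are optimal hedges of $X-F^*$ and $F^*$.*

*Conversely, if this conclusion holds for all exposures when $\mathcal V_A=\mathcal V_B=\{0\}$, the conditions of Theorem 3.5 are satisfied.*

**Proof:** We use the reduction of [BE]. Since $X-F^*-\eta_A^*=(1-\theta)Y$ and $F^*-\eta_B^*=\theta Y$,
$$\begin{aligned}\rho^m(X)=\rho(Y)&=\rho_A(X-F^*-\eta_A^*)+\rho_B(F^*-\eta_B^*)\\&\ge\rho_A^m(X-F^*)+\rho_B^m(F^*)\ge\rho^m(X).\end{aligned}$$
All inequalities are therefore equalities. The converse is condition (a) of Theorem 3.5. □

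The next result computes the quota for a large family of co-ordered penalties.

**Proposition 4.3** *Let $\beta:\mathcal M\to[0,\infty]$ be proper, convex and lower semicontinuous. Let $\alpha_i=h_i\circ\beta$, where $h_i$ is convex and differentiable on $[0,\infty)$, with $h_i'>0$ and $h_i(\infty)=\infty$. If $Q^*$ attains (6) for the exposure $Y$ and $r=\beta(Q^*)$, then an optimal quota for agent B is*
$$\theta=\frac{h_B'(r)}{h_A'(r)+h_B'(r)}.$$

**Proof:** Write $h=h_A+h_B$. For $Q\in\operatorname{dom}\beta$, put $d=\mathbb E_Q(-Y)-\mathbb E_{Q^*}(-Y)$. Comparing $Q^*$ with $(1-t)Q^*+tQ$ gives
$$td\le h\big(r+t(\beta(Q)-r)\big)-h(r).$$
Letting $t\downarrow0$, we get $d\le h'(r)(\beta(Q)-r)$. With $\theta_i=h_i'(r)/h'(r)$, it follows that
$$\theta_id\le h_i'(r)(\beta(Q)-r)\le\alpha_i(Q)-\alpha_i(Q^*).$$
Thus $Q^*$ attains the maximum defining $\rho_i(\theta_iY)$. Summing over $i$ gives $\sum_i\rho_i(\theta_iY)=\rho(Y)$. □

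For $h_i(r)=\gamma_ir$, this is the quota $\gamma_B/(\gamma_A+\gamma_B)$ of [BE].

## 5 Some classes of risk measures and examples

In this section $\mathcal X=L^\infty(\mathbb P)$ on a standard atomless space, and $\mathbb E=\mathbb E_{\mathbb P}$. We use three known facts.

- A law-invariant convex risk measure has the Fatou property (Jouini, Schachermayer and Touzi (2006)). Its penalty is nondecreasing for the convex order of densities (Föllmer and Schied (2016), Section 4.5).
- A convex risk measure $\rho_i$ is law invariant if and only if $\rho_i(\mathbb E(\Psi\mid\mathcal G))\le\rho_i(\Psi)$ for all $\Psi$ and all sub-$\sigma$-fields $\mathcal G$ (Cherny and Grigoriev (2007)).
- Two law-invariant convex risk measures admit a comonotone optimal allocation of every exposure (Jouini, Schachermayer and Touzi (2008)).

### 5.1 Existence beyond law invariance

Let $\Gamma:L^\infty_+\to\mathbb R$ be convex, nondecreasing and weak* lower semicontinuous. It need not be law invariant. Following a construction used by Krokhmal (2007), define
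$$\rho_\Gamma(\Psi)=\inf_{m\in\mathbb R}\Big\{-m+\mathbb E\big((m-\Psi)^+\big)+\Gamma\big((m-\Psi)^+\big)\Big\}. \tag{12}$$
The agent charges the expected shortfall below a target $m$, plus a loading $\Gamma$.

The infimum can be restricted to $|m|\le\|\Psi\|_\infty$, since the expression decreases to the left of this interval and is nondecreasing to its right. Thus $\rho_\Gamma$ is finite. It is monotone and translation invariant, and it is convex by joint convexity in $(m,\Psi)$. Extracting a convergent subsequence of nearly optimal targets shows that it has the Fatou property.

**Theorem 5.1** *Suppose that each $\rho_i$ is either a law-invariant convex risk measure or of the form (12), with its own $\Gamma_i$. Then $\rho$ is finite and has the Fatou property, every exposure has an optimal allocation, and $\mathcal A_\rho=\sum_i\mathcal A_{\rho_i}$. For $X\le0$, an optimal allocation can be chosen with $X\le X_i\le0$.*

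**Proof:** By (2), the penalty of $\rho_\Gamma$ at a density $Z$ is
$$\sup_{Y\in L^\infty_+}\{\mathbb E((Z-1)Y)-\Gamma(Y)\}=\sup_{Y\in L^\infty_+}\{\mathbb E((Z-1)^+Y)-\Gamma(Y)\}.$$
The equality follows by replacing $Y$ with $Y\mathbf 1_{\{Z>1\}}$. This penalty is nondecreasing in $(Z-1)^+$ and finite at $Z=1$. Law-invariant penalties are also finite at $Z=1$, so $\rho(0)>-\infty$.

We verify condition (b) of Corollary 3.3. Given densities $Z_i$, set $V=\min_iZ_i$. Since $\mathbb E(V)\le1\le\mathbb E(V\vee1)$, there is $\lambda\in[0,1]$ such that $Z=V\vee\lambda$ is a density.

We have $(Z-1)^+=(V-1)^+\le(Z_i-1)^+$. Hence $\alpha_i(Z)\le\alpha_i(Z_i)$ for agents of type (12). Moreover,
$$\mathbb E(Z-t)^+=\begin{cases}\mathbb E(V-t)^+&\text{if }t\ge\lambda,\\ 1-t&\text{if }t<\lambda,\end{cases}$$
and both expressions are at most $\mathbb E(Z_i-t)^+$. So $Z$ is below $Z_i$ in convex order, and $\alpha_i(Z)\le\alpha_i(Z_i)$ for the law-invariant agents too. □

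**Remark:** Take $\Gamma(Y)=\mathbb E(vY)$ with $v\ge0$ integrable. Then $\rho_\Gamma$ is an Expected Shortfall under the probability with density proportional to $1+v$. It is not $\mathbb P$-law invariant unless $v$ is constant. Groups made up of such agents were treated by Embrechts *et al.* (2020). Theorem 5.1 allows general loadings, together with any number of law-invariant agents.

### 5.2 The counterparties of a law-invariant agent

**Theorem 5.2** *Let $n=2$. Suppose that $\rho_A$ is law invariant, and that $\alpha_A$ is finite at every simple density and strictly convex on its domain. The following are equivalent:*

- *(a) Every simple exposure $X$ has an optimal structure that is a function of $X$.*
- *(b) Every exposure has a comonotone optimal allocation.*
- *(c) $\rho_B$ is law invariant.*

**Proof:** That (c) implies (b) was recalled above, and (b) clearly implies (a). Assume (a).

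Let $\Pi$ be a finite partition into non-null events. For $Q\in\mathcal M$, let $Q^\Pi$ have density $\sum_{E\in\Pi}\mathbf 1_E\,Q(E)/\mathbb P(E)$, so that $\mathbb E_{Q^\Pi}(\Psi)=\mathbb E_Q(\mathbb E(\Psi\mid\Pi))$.

Conditioning does not increase $\rho_A$. By (2), this gives $\alpha_A(S^\Pi)\le\alpha_A(S)$ for all $S\in\mathcal M$. Hence $Q^\Pi$ minimizes $\alpha_A$ among the measures that agree with $Q$ on $\Pi$. By strict convexity it is the only minimizer.

Let $\mathcal K$ be the space of $\Pi$-measurable positions. By (a), $\rho^{\mathcal K}=\rho$ on $\mathcal K$. For $Q\in\operatorname{dom}\alpha_B$, apply Theorem 3.2 *iii*) to the pair $(Q^\Pi,Q)$. The common minimizer must be $Q^\Pi$, so $\alpha_B(Q^\Pi)\le\alpha_B(Q)$. Consequently,
$$\rho_B(\mathbb E(\Psi\mid\Pi))=\max_Q\{\mathbb E_{Q^\Pi}(-\Psi)-\alpha_B(Q)\}\le\rho_B(\Psi).$$

Any $\mathbb E(\Psi\mid\mathcal G)$ is a uniform limit of variables $\mathbb E(\Psi\mid\Pi)$, obtained by partitioning its range into short intervals. The inequality therefore holds for every $\mathcal G$, and $\rho_B$ is law invariant. □

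For the next statement, set $H=+\infty$ on measures that are not $\sigma$-additive. The penalty of $e_\gamma$ on $\mathcal M$ is then $\gamma H$.

**Corollary 5.3** *Let $\rho_A=e_\gamma$, and let $\rho_B$ be any convex risk measure with $\rho(0)>-\infty$.*

*i) Every exposure has a comonotone optimal allocation if and only if $\rho_B$ is law invariant.*

*ii) Every exposure has an optimal quota share if and only if $\alpha_B$ is a nondecreasing function of $H$.*

*iii) One quota in $(0,1)$ is optimal for all exposures if and only if $\rho_B$ is entropic up to a constant.*

**Proof:** Parts *i*) and *iii*) follow from Theorem 5.2 and Proposition 3.9.

For *ii*), Theorem 3.7 reduces the claim to showing that, when the penalties are co-ordered, $H(Q)=H(Q')$ implies $\alpha_B(Q)\le\alpha_B(Q')$. This is trivial if $H(Q)=0$. Otherwise $Q$ is a limit of measures with strictly smaller entropy. Take $(1-t)Q+t\mathbb P$ with $t\downarrow0$ if $H(Q)<\infty$, and the net $(Q^\Pi)$ if $H(Q)=\infty$. On these measures $\alpha_B\le\alpha_B(Q')$, and lower semicontinuity concludes. □

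### 5.3 The role of the tail condition

Neither half of (8) can be dropped from Theorem 3.7.

**Example 5.4** Let $\mathbb P(E)=1/2$ and $u=Q(E)-1/2$. Set $\alpha_A=|u|$ and $\alpha_B=\max(2u,-u/2)$. On any segment, a point with the smallest $|u|$ minimizes both penalties. So every exposure has an optimal quota share. However, the values $u=0.2$ and $u=-0.3$ are ranked in opposite ways. Since $\alpha_A$ is bounded, the second half of (8) holds for all non-null events, with $c=1/2$.

**Example 5.5** Let $\mathcal S$ be the convex set of densities with $\operatorname{ess\,sup}Z-\operatorname{ess\,inf}Z\le1$. Put
$$\mathcal S_A=\{Z\in\mathcal S:Z\le3/2\},\qquad\mathcal S_B=\{Z\in\mathcal S:Z\ge1/2\}.$$
Let $\alpha_i$ be $0$ on the weakly compact convex set $\mathcal S_i$, and $+\infty$ elsewhere. Since $\mathcal S_A\cup\mathcal S_B=\mathcal S$, every exposure has an optimal quota share.

The density $1+\mathbf 1_E-\mathbb P(E)$ belongs only to $\mathcal S_B$ when $\mathbb P(E)=1/4$, and only to $\mathcal S_A$ when $\mathbb P(E)=3/4$. So the penalties are not co-ordered. Here the first half of (8) holds whenever $\mathbb P(E_k)\to0$.

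## 6 Comments

For the three contract classes studied here, whether the class contains an optimal transfer for every exposure depends only on how each agent ranks probabilistic models. Risk tolerances determine which contract in the class is chosen.

This sharpens the regulatory conclusion of [BE]. Non-proportional penalties are not enough to move agents away from quota sharing. For two agents, one of whom satisfies the tail condition, some exposure has no optimal quota share exactly when the agents rank some pair of models in opposite ways.

The results concern bounded positions and all exposures at once. They do not characterize the existence of an optimal structure of unrestricted form at a single exposure. Theorem 4.2, like its counterpart in [BE], also assumes that the joint hedging problem has a solution.
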